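# Optimal Sharpe Ratio Guarantees for Adversarial Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—An online learner that spreads its capital over several experts can match the mean return of the best one on every sequence. Even-Dar, Kearns and Wortman showed in 2006 that it cannot match the best Sharpe ratio, which left open how much of that ratio can be secured. This paper answers the question. Let returns lie in $[-1,1]$, and suppose some expert ends with Sharpe ratio at least a given target $S_0$ and volatility at least $\sigma_0$. For long horizons and $\sigma_0\to0$, the best Sharpe ratio that a deterministic learner can guarantee is
$$(1+o(1))\,\frac{S_0}{\sqrt{1+S_0^2}}\sqrt{\frac{2}{\ln(1/\sigma_0)}}.$$
For randomized learners, in the worst case over the number of experts, it is $\Theta(1/\sqrt{\ln\ln(1/\sigma_0)})$. Without a target, the optimal competitive ratio is exactly $\sigma_0$, but it rises to $1$ if one expert is cash. The algorithms linearize the objective through a conjugate representation and control its dual variable, the price of risk.

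**Index Terms**—Online Learning, Sharpe Ratio, Primal-Dual Algorithms.

## I. Introduction

**Motivation.** Investment is a standard application of learning from expert advice. The usual guarantees concern total return, whereas investors judge a strategy by its return per unit of risk. The most common such measure is the Sharpe ratio, the mean of the realized returns divided by their standard deviation.

This objective is not a sum of per-round rewards. Even-Dar, Kearns and Wortman [1] proved that every online algorithm misses the Sharpe ratio of the best expert by a constant factor on some sequence. Their theorem is cited as the obstacle to risk-adjusted guarantees in adversarial learning [4], [5]. However, it does not say whether the learner can always keep half of the best ratio, a vanishing fraction of it, or nothing.

*We determine what Sharpe ratio an online learner can guarantee when the returns are adversarial.*

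**Related Work.** The closest work is [1]. Its positive results concern relaxed objectives: a bicriteria inequality with a fixed trade-off between mean and variance, and a criterion with a localized variance. Online variance minimization [6] also uses an additive objective. Regret bounds for mean-variance and Sharpe objectives exist in stochastic models [7]–[9]. To our knowledge, the optimal adversarial guarantee for the Sharpe ratio was unknown, even in order of magnitude.

Our method comes from long-term fairness. Raptis, Aslan and Iosifidis [2], building on [3], optimize a nonlinear function of averaged utilities by passing to its conjugate. A primal learner then faces additive rewards, and dual weights track the nonlinear part; see also [10]. Their analysis leaves a residual term coupling the moving dual weights with the benchmark, which they control by restricting the environment. For unrestricted environments, vanishing regret is known for certain global costs [11]. Sinha et al. [12] obtain approximation guarantees for fairness by using current marginal utilities as weights. These results do not cover the Sharpe ratio.

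We borrow three further tools. The link between Sharpe ratios and quadratic objectives is classical [13]. Our primal learner is Fixed Share [14]. Our random thresholds are in the spirit of the "picking a winner" algorithm [15], analyzed by memorylessness as in [16].

**Contributions.** We apply the conjugate method of [2] to risk, and bound its residual term on every sequence by limiting how the dual variable moves. Let $\rho_0=S_0/\sqrt{1+S_0^2}$. For long horizons we obtain:

| Setting | Guaranteed Sharpe ratio | Algorithm | Optimality |
|---|---|---|---|
| No target | $\sigma_0S_0$ | risk-neutral | Th. 6 |
| Target, deterministic | $(1+o(1))\rho_0\sqrt{2/\ln(1/\sigma_0)}$ | Th. 1 | Th. 4 |
| Target, randomized | $\Theta(1/\sqrt{\ln\ln(1/\sigma_0)})$ | Th. 2 | Th. 5 |
| No target, one expert is cash | $S_0$ | Th. 3 | matches the benchmark |

Thus the paper *(i)* finds the deterministic value, including its leading constant; *(ii)* shows that randomization improves it exponentially, though not to a constant; and *(iii)* shows that the impossibility of [1] disappears when cash is available.

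## II. System Model and Problem Statement

**Model.** There are $N\ge2$ experts and $T\ge 2$ rounds. A *market* is a sequence $r_1,\dots,r_T\in[-1,1]^N$, fixed before play. In round $t$, the learner selects a portfolio $x_t$ from the probability simplex $\mathcal X$, observes $r_t$, and earns $y_t=x_t^\top r_t$. A *benchmark* is the return sequence $z_t=u^\top r_t$ of a fixed portfolio $u\in\mathcal X$.

For a sequence $z\in[-1,1]^T$, define
$$\mu(z)=\frac1T\sum_t z_t,\qquad \|z\|^2=\frac1T\sum_t z_t^2,\qquad \sigma(z)^2=\|z\|^2-\mu(z)^2.$$
Its Sharpe ratio is $S(z)=\mu(z)/\sigma(z)$. We also use $\rho(z)=\mu(z)/\|z\|$. Both are $0$ for the zero sequence, and $S=\pm\infty$ for other constant sequences. Since $S=\rho/\sqrt{1-\rho^2}$, the conditions $S\ge S_0$ and $\rho\ge\rho_0$ are equivalent, and $S\ge\rho$ whenever $\rho\ge0$.

**Problem Statement.** Fix a target $S_0>0$ and a volatility floor $\sigma_0\in(0,1)$. A market is *admissible* if some benchmark has $S(z)\ge S_0$ and $\sigma(z)\ge\sigma_0$. Nothing else is assumed about the market. The learner knows $N,T,S_0,\sigma_0$, and we seek
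$$V_T^{\rm det}=\sup_{\text{deterministic}}\ \inf_{\text{admissible}}S(y),\qquad V_T^{\rm rand}=\sup_{\text{randomized}}\ \inf_{\text{admissible}}\mathbb E\,S(y).$$

A *target-free* learner is not told $S_0$. It is *$c$-competitive* if, for every $S_0>0$,
$$\liminf_{T\to\infty}\ \inf_{\text{admissible}}\mathbb E\,S(y)\ge cS_0.$$

Our algorithms compete with all fixed portfolios, while our impossibility results use single experts as benchmarks. The results therefore hold under either convention. Section IV shows that both the floor and the target are needed.

## III. Risk-Pricing Learning Mechanism

We first make the objective additive, and then give two rules for choosing the dual variable.

**Problem Transformation.** For $c>0$ and $y\ne0$, the goal $\rho(y)\ge c$ reads $\mu(y)-c\|y\|\ge0$. The conjugate representation of the square root gives
$$\mu(y)-c\|y\|=\max_{\lambda>0}\frac1T\sum_t\Psi(\lambda,y_t),\qquad \Psi(\lambda,y)=y-\frac\lambda2y^2-\frac{c^2}{2\lambda}.$$
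We call $\lambda$ the *price of risk*. At a given price, the proxy $\Psi$ is concave in the portfolio and can be summed over rounds. Unlike in [2], the dual variable is maximized, so there is no saddle point to learn. The right price depends on the final volatility of the benchmark, which is unknown.

**Primal-Dual Algorithm.** The primal learner receives a price $\lambda_t\in[0,1/\sigma_0]$ after round $t$, and forms the gradient $g_t=(1-\lambda_ty_t)r_t$ of the proxy. Starting from the uniform portfolio, it updates
$$x_{t+1,i}=\frac{T}{T+1}\cdot\frac{x_{ti}e^{\eta g_{ti}}}{\sum_l x_{tl}e^{\eta g_{tl}}}+\frac1{N(T+1)}.\tag{1}$$
Its step size and average regret are
$$\eta=\frac{\sigma_0}{2}\sqrt{\frac{2\ln(eN(T+1))}{T}},\qquad \varepsilon_T=\frac2{\sigma_0}\sqrt{\frac{2\ln(eN(T+1))}{T}}.$$

**Lemma 1.** *For all prices $\lambda_t\in[0,1/\sigma_0]$, every interval $I$ of rounds and every benchmark $z$,*
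$$\frac1T\sum_{t\in I}(y_t-z_t)\ \ge\ \frac1T\sum_{t\in I}\lambda_ty_t^2-\frac1T\sum_{t\in I}\lambda_ty_tz_t-\varepsilon_T.\tag{2}$$

The first term on the right pays the learner for the risk it takes. The second is the residual coupling prices with the benchmark. By Cauchy–Schwarz, it is at most $\|z\|(\frac1T\sum_t\lambda_t^2y_t^2)^{1/2}$, and the learner observes the second factor. A price rule should keep this factor small while making the first term proportional to $\|y\|$.

The *deterministic rule* lowers the price as the learner's own risk accumulates:
$$q_t^2=\sigma_0^2+\frac1T\sum_{s\le t}y_s^2,\qquad \lambda_t=\frac{c_T}{q_t+q_{t-1}},\qquad c_T=\frac{\rho_0-\varepsilon_T/\sigma_0}{1+\frac12\sqrt{\ln(1+\sigma_0^{-2})}}.\tag{3}$$

This rule passes through the risk scales one at a time and pays for each. The *randomized rule* skips scales by adding an outer layer. For a failure probability $\delta\in(0,1)$, set
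$$\omega=\frac{\rho_0}{8},\qquad h=\omega^4,\qquad K=\Big\lceil\log_2\frac{2}{\omega^2\sigma_0}\Big\rceil,\qquad \Delta=\frac{h}{\ln(2K/\delta)}.$$
The inner layer simulates copies $j=0,\dots,K$ of (1). Copy $j$ uses the fixed price $w_j=2^{-j}/\sigma_0$, earns simulated returns $y^j_t$, and keeps the clock
$$H_j(t)=\frac{w_j^2}{T}\sum_{s\le t}(y^j_s)^2.$$
The outer layer decides which copy to follow.

> **Algorithm 1: Randomized risk pricing**
>
> 1. Draw independent $E_j\sim\mathrm{Exp}(1)$ and set $\theta_j=h-\Delta E_j$ for $j=1,\dots,K$.
> 2. Set $k=0$ and $v=0$.
> 3. For $t=1,\dots,T$:
>    - Play the portfolio of copy $k$ and observe $r_t$.
>    - Update all copies and clocks, and set $v\leftarrow v+w_k^2y_t^2/T$.
>    - Let $k'=\max\big(\{k+\mathbf 1[v\ge h]\}\cup\{j\ge1:H_j(t)\ge\theta_j\}\big)$.
>    - If $k'>k$, set $k\leftarrow k'$ and $v\leftarrow0$.

Since $w_K^2<h$, the index never exceeds $K$.

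**Complexity and Performance Analysis.** The deterministic rule takes $O(N)$ operations per round, and Algorithm 1 takes $O(NK)$. All proofs are in the appendix.

**Theorem 1.** *Suppose $\varepsilon_T<\rho_0\sigma_0$. On every admissible market, the learner (1), (3) achieves*
$$S(y)\ \ge\ \frac{\rho_0-\varepsilon_T/\sigma_0}{1+\frac12\sqrt{\ln(1+\sigma_0^{-2})}}.$$

**Theorem 2.** *Suppose $(K+2)\varepsilon_T\le\omega\sigma_0$ and $T\ge4/(\delta\Delta\sigma_0^2)$. On every admissible market, Algorithm 1 always has $\mu(y)>0$, and with probability at least $1-\delta$,*
$$S(y)\ \ge\ \frac{\rho_0^2}{256}\sqrt{\frac{\delta}{\ln(2K/\delta)}}.$$

The conditions of both theorems hold for all large $T$. For fixed $S_0$, taking $\delta=1/2$ gives $\mathbb E\,S(y)=\Omega(1/\sqrt{\ln\ln(1/\sigma_0)})$. We have not optimized the constant, so this improvement is asymptotic.

When cash is available, the benchmark can be rescaled to suit the price, and one fixed price suffices.

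**Theorem 3.** *Suppose one expert always returns $0$, and run (1) with $\lambda_t=1/(2\sigma_0)$. For every benchmark with $\sigma(z)\ge\sigma_0$ and $\rho(z)>\sqrt{\varepsilon_T/\sigma_0}$,*
$$\rho(y)\ge\sqrt{\rho(z)^2-\varepsilon_T/\sigma_0}.$$
*Hence this target-free learner is $1$-competitive on such markets.*

Without cash, the natural baseline is a fixed trade-off between mean and variance, as in the bicriteria result of [1]. A fixed price certifies $\rho(y)^2\ge2\lambda\rho_0\|z\|-\lambda^2\|z\|^2-o(1)$; see (5) below. To be positive at all scales of $\|z\|$, this needs $\lambda=O(1)$, and then it yields only order $\sqrt{\sigma_0}$. For $\sigma_0=10^{-4}$, small $S_0$ and $T\to\infty$, it certifies about $2\%$ of the target. Theorem 1 certifies about $32\%$.

## IV. Performance Evaluation

We evaluate the mechanism analytically, by constructing markets on which no learner does better. Each construction forces a loss on all experts at the end, so a learner that has earned too little finishes with a negative mean.

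**Deterministic Learners.** A large opportunity appears next to a low-volatility expert. The learner must raise its stake in time to survive the final loss. If it raises the stake too quickly, the opportunity ends, and the short burst dominates its variance.

**Theorem 4.** *Fix $S_0>0$ and $N\ge2$. As $\sigma_0\to0$,*
$$\limsup_{T\to\infty}V_T^{\rm det}\le(1+o(1))\,\rho_0\sqrt{\frac{2}{\ln(1/\sigma_0)}}.$$

This matches Theorem 1, including the constant. It also shows that, without a volatility floor, no deterministic learner guarantees a positive constant, however large the target.

**Randomized Learners.** The market can no longer react to the learner. Instead, the size of the opportunity shrinks by random heavy-tailed factors.

**Theorem 5.** *Fix $S_0>0$. There is a constant $C$ such that, for all sufficiently small $\sigma_0$ and all $N\ge\ln(1/\sigma_0)$,*
$$\limsup_{T\to\infty}V_T^{\rm rand}\le\frac{C}{\sqrt{\ln\ln(1/\sigma_0)}}.$$

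**Target-Free Learners.** A learner that must serve arbitrarily small targets has to pursue every small advantage in mean, whatever its risk.

**Theorem 6.** *For all $N\ge2$ and $\sigma_0\in(0,1)$, the largest competitive ratio of a target-free learner, randomized or not, is $\sigma_0$. It is attained by (1) with $\lambda_t=0$.*

## V. Conclusions and Future Work

The attainable Sharpe ratio in adversarial online learning is governed by uncertainty about the benchmark's volatility. Given a target, this uncertainty costs a factor of order $\sqrt{\ln(1/\sigma_0)}$ for deterministic learners and $\sqrt{\ln\ln(1/\sigma_0)}$ for randomized ones. Cash removes the cost. We have not determined the leading constant of the randomized value, its behavior for $N<\ln(1/\sigma_0)$, or the shortest horizon at which the guarantees apply. The mean-variance criterion of [1] is also left for future work.

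## VI. Appendix

**Proof of Lemma 1.** We have $|g_{ti}|\le G:=2/\sigma_0$. Hoeffding's lemma, applied to the denominator in (1), gives
$$\ln x_{t+1,i}\ge\ln x_{ti}+\eta(g_{ti}-x_t^\top g_t)-\frac{\eta^2G^2}{2}-\frac1T.$$
All weights lie in $[1/(N(T+1)),1]$. Summing over $I$ and averaging over $i$ with weights $u_i$ yields
$$\sum_{t\in I}(u-x_t)^\top g_t\le\frac{\ln(eN(T+1))}{\eta}+\frac{\eta G^2T}{2}=T\varepsilon_T.$$
Since $(u-x_t)^\top g_t=(1-\lambda_ty_t)(z_t-y_t)$, this is (2). ∎

**Proof of Th. 1.** Write $c=c_T\in(0,1)$, so that $\lambda_t\le1/\sigma_0$. Since $y_t^2/T=q_t^2-q_{t-1}^2$,
$$\frac1T\sum_t\lambda_ty_t^2=c(q_T-\sigma_0).$$
Using $\frac{a-1}{a+1}\le\frac12\ln a$ for $a\ge1$, and $q_T^2\le\sigma_0^2+1$,
$$\frac1T\sum_t\lambda_t^2y_t^2=c^2\sum_t\frac{q_t-q_{t-1}}{q_t+q_{t-1}}\le\frac{c^2}{2}\ln\frac{q_T}{\sigma_0}\le\frac{c^2}{4}\ln(1+\sigma_0^{-2}).$$
Let $z$ witness admissibility, so $\mu(z)\ge\rho_0\|z\|$ and $\|z\|\ge\sigma_0$. Apply (2) to the whole horizon and bound the residual by Cauchy–Schwarz:
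$$\mu(y)\ge cq_T+\|z\|\Big[\rho_0-c-\frac c2\sqrt{\ln(1+\sigma_0^{-2})}-\frac{\varepsilon_T}{\sigma_0}\Big]=cq_T.$$
As $q_T>\|y\|$, we obtain $S(y)\ge\rho(y)\ge c$. ∎

**Proof of Th. 2.** Let $I_j$ be the possibly empty interval during which copy $j$ is played. Put
$$v_j=\frac{w_j^2}{T}\sum_{t\in I_j}y_t^2,\qquad W=\sum_j\frac{v_j}{w_j}.$$
In one round, each clock grows by at most $\iota:=1/(\sigma_0^2T)\le\delta\Delta/4\le h$. Hence $v_j\le2h$ for all $j$.

Let $z$ witness admissibility and put $s=\|z\|\in[\sigma_0,1]$. Since $w_0s\ge1>w_Ks$, some index $p$ has $1\le w_ps<2$.

*Rounds played by copies $j<p$.* These form an initial interval $J$. Suppose it is nonempty. Copy $p$ was not triggered before the last round of $J$, and $\theta_p\le h$, so $H_p\le2h$ at the end of $J$. Applying (2) to copy $p$ on $J$, and then Cauchy–Schwarz, gives
$$\frac1T\sum_{t\in J}z_t\le\frac{\sqrt{2h}}{w_p}+\sqrt{2h}\,s+\varepsilon_T\le2\sqrt2\,\omega^2s+\varepsilon_T.$$
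Since $1/w_j\le2^{j-p}s$, we also have
$$\frac1T\sum_{t\in J}y_t^2=\sum_{j<p}\frac{v_j}{w_j^2}\le hs^2,\qquad \sum_{j<p}\frac{v_j}{2w_j}\le hs.$$
The first bound implies $\frac1T\sum_{t\in J}y_t\ge-\omega^2s$. As $\omega\le1/8$, these estimates combine to
$$\frac1T\sum_{t\in J}(y_t-z_t)\ge\sum_{j<p}\frac{v_j}{2w_j}-\frac{\omega s}{2}-\varepsilon_T,$$
which also holds when $J$ is empty.

*Rounds played by copies $j\ge p$.* Applying (2) to copy $j$ on $I_j$ gives
$$\frac1T\sum_{t\in I_j}(y_t-z_t)\ge\frac{v_j}{2w_j}-\Big(s\sqrt{v_j}-\frac{v_j}{2w_j}\Big)-\varepsilon_T.$$
The term in parentheses is at most $\sqrt{2h}\,s$, and also at most $w_js^2/2\le2^{p-j}s$. It is therefore at most the geometric mean $2^{1/4}2^{(p-j)/2}\omega s$ of these bounds. These terms sum over $j\ge p$ to at most $4.1\,\omega s$.

Adding all intervals and using $\mu(z)\ge8\omega s$, we obtain
$$\mu(y)\ge\frac W2+3\omega s-(K+2)\varepsilon_T\ge\frac W2+2\omega\sigma_0>0.$$
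Let $k$ be the copy played in round $T$. Then $\|y\|^2=\sum_{j\le k}v_j/w_j^2\le W/w_k$, so
$$\rho(y)\ge\tfrac12\sqrt{w_kW}.\tag{4}$$

*The thresholds.* The simulated copies do not depend on the thresholds, so the numbers $b_j=(h-H_j(T-1))/\Delta$ are deterministic. Let $j^\star$ be the largest $j$ with $E_j\ge b_j$, equivalently $H_j(T-1)\ge\theta_j$, if one exists.

Conditioning on $j^\star=j$ constrains $E_j$ only through $E_j\ge b_j$. By memorylessness, $E_j-b_j<\delta/2$ then has probability at most $\delta/2$. Moreover, some $\theta_j$ is nonpositive with probability at most $Ke^{-h/\Delta}=\delta/2$. So with probability at least $1-\delta$, all thresholds are positive and, if $j^\star$ exists,
$$H_{j^\star}(T-1)-\theta_{j^\star}\ge\delta\Delta/2.$$
On this event there are three cases.

- If $k=0$, then $\|y\|^2=\sigma_0W$ and $\mu(y)\ge W/2+2\omega\sigma_0\ge2\sqrt{\omega\sigma_0W}$. Hence $\rho(y)\ge2\sqrt\omega$.
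- If $k\ge1$ and $v_{k-1}\ge h$, then $w_kW\ge h/2$.
- Otherwise, copy $k$ was selected after the first round $t\le T-1$ with $H_k(t)\ge\theta_k$, and $k=j^\star$. Then $H_k(t)\le\theta_k+\iota$, so $w_kW\ge v_k=H_k(T)-H_k(t)\ge\delta\Delta/4$.

With (4), each case gives $S(y)\ge\rho(y)\ge\frac14\sqrt{\delta\Delta}$, which is the claimed bound. ∎

**Proof of Th. 3.** For a fixed price $\lambda$ and any benchmark $z'$, inequality (2) and $2y_tz'_t\le y_t^2+z_t'^2$ give
$$\mu(y)-\frac\lambda2\|y\|^2\ge\mu(z')-\frac\lambda2\|z'\|^2-\varepsilon_T.\tag{5}$$
Let $a=\mu(z)/(\lambda\|z\|^2)$. Since $\|z\|^2\ge2\mu(z)\sigma(z)\ge\mu(z)/\lambda$, we have $a\in(0,1]$. Mixing with cash therefore makes $z'=az$ a benchmark.

For this choice, the right side of (5) equals $\rho(z)^2/(2\lambda)-\varepsilon_T>0$, so $\mu(y)>0$. The left side is at most $\rho(y)^2/(2\lambda)$. Multiplying by $2\lambda=1/\sigma_0$ completes the proof. ∎

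In the remaining proofs, surplus experts duplicate existing ones.

**Proof of Th. 4.** Set
$$\gamma=\frac1{\ln(1/\sigma_0)},\qquad \nu=(S_0+2)\sigma_0,\qquad k=\lceil\gamma T\rceil,\qquad n=\lceil\rho_0^2T\rceil+3k.$$
Take $\sigma_0$ small and then $T$ large, so that $2\nu<\gamma<1$ and $n+k\le T$. Fix a sequence $e$ with mean $S_0\sigma_0$, volatility $\sigma_0$ and $|e_t|\le\nu$. Alternating deviations from the mean provide one, with a final zero deviation if $T$ is odd.

For $0\le\tau\le n$, define market $B_\tau$ as follows. Expert 1 returns $1$ through round $\tau$ and $0$ afterwards, and expert 2 returns $e_t$. Expert 2 makes this market admissible.

Market $A$ equals $B_n$, except that both experts return $-1$ in rounds $n+1,\dots,n+k$. There, expert 1 has $\rho\ge\rho_0$, because
$$(n-k)^2\ge(n+k)(n-3k)\ge\rho_0^2T(n+k).$$
Its variance is $\rho_0^2-\rho_0^4+O(\gamma+1/T)\ge\sigma_0^2$, so $A$ is admissible too.

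Suppose a deterministic learner achieves $\rho(y)\ge c>T^{-1/2}$ on all these markets. Let $a_t$ be its weight on expert 1 in round $t\le n$ of $B_n$. It uses the same weight in $A$, and in $B_\tau$ when $t\le\tau$. Define
$$P_\tau=2\nu T+\sum_{t\le\tau}a_t,\qquad Q_\tau=\sum_{t\le\tau}a_t^2,\qquad \beta=\frac1{c\sqrt T}<1.$$

In $B_\tau$ we have $\mu(y)\le P_\tau/T-\nu$ and $\|y\|\ge\sqrt{Q_\tau/T}-\nu$. Since $\mu(y)\ge c\|y\|$ and $c\le1$,
$$Q_\tau\le\beta^2P_\tau^2\qquad(0\le\tau\le n).\tag{6}$$
In $A$ the learner's total return is positive, so $P_n\ge k$. Therefore
$$L:=\ln(P_n/P_0)\ge L_0:=\ln\frac{\gamma}{2\nu}=(1-o(1))\ln(1/\sigma_0).$$

Summation by parts, (6) and $1-x\le\ln(1/x)$ give
$$\sum_{t=1}^n\frac{a_t^2}{P_t^2}=\frac{Q_n}{P_n^2}+\sum_{t=1}^{n-1}\frac{Q_t}{P_t^2}\Big(1-\frac{P_t^2}{P_{t+1}^2}\Big)\le\beta^2(1+2L).$$
Also, (6) implies $a_t\le\beta P_t$, so $P_{t-1}\ge(1-\beta)P_t$. By Cauchy–Schwarz,
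$$(1-\beta)L\le(1-\beta)\sum_{t=1}^n\frac{a_t}{P_{t-1}}\le\sum_{t=1}^n\frac{a_t}{P_t}\le\beta\sqrt{n(1+2L)}.$$
Multiply by $c/L$ and use that $\sqrt{1+2L}/L$ is decreasing:
$$c\le\frac1{\sqrt T}+\sqrt{\frac nT}\,\frac{\sqrt{1+2L_0}}{L_0}.$$
As $T\to\infty$, we have $n/T\to\rho_0^2+3\gamma$, so the right side tends to $(1+o(1))\rho_0\sqrt{2/\ln(1/\sigma_0)}$. This quantity vanishes with $\sigma_0$, so passing from $\rho$ to $S$ changes it by a factor $1+o(1)$. ∎

The last two proofs use the following fact. If $y_t\le0$ in at least a fraction $f>0$ of the rounds, then Cauchy–Schwarz gives $\rho(y)\le\sqrt{1-f}$. Hence
$$S(y)\le\max\{\rho(y),0\}/\sqrt f.\tag{7}$$

**Proof of Th. 5.** Set
$$f_0=\frac{1-\rho_0}{4},\qquad m=\Big\lfloor\ln\frac{\sqrt{f_0}}{\sigma_0}\Big\rfloor,\qquad n=\lfloor\log_4(m/2)\rfloor.$$
Then $m\le N$ and $n=\Theta(\ln\ln(1/\sigma_0))$. Split the horizon into $n$ stages of length $\ell=\lfloor(1-f_0)T/n\rfloor$, followed by $fT$ final rounds. For large $T$, we have $f\in[f_0,2f_0]$.

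*The random market.* Draw independent $d_1,\dots,d_n$ with $\Pr(d_j>x)=\min\{1,4^{n-j}/x\}$ for $x>0$. In particular $d_j\ge1$. Let $D_j=\sum_{i\ge j}d_i$. For $x>0$, a union bound gives
$$\Pr(D_j>x)\le\sum_{i\ge j}\Pr(d_i>2^{j-i-1}x)\le\frac{4\cdot4^{n-j}}{x}.$$
It follows that $\Pr(D_1\le m)\ge1/2$, and that for every real $x$,
$$\Pr(D_j>x)\le4\Pr(d_j>x).\tag{8}$$

Put $M_1=1$, $M_{j+1}=M_je^{-d_j}$ and $s=e^{-\lceil D_1\rceil}$, so that $M_{n+1}/e\le s\le M_{n+1}$. Expert $i\in\{1,\dots,m\}$ returns $\min\{e^{-i},M_j\}$ throughout stage $j$. All experts return $-s$ in the final rounds.

If $D_1\le m$, expert $\lceil D_1\rceil$ returns $s$ in every stage. It has $\rho=1-2f\ge\rho_0$ and volatility $2s\sqrt{f(1-f)}\ge e^{-m}\sqrt{f_0}\ge\sigma_0$. The market is then admissible.

*The learner's stakes.* Fix the learner's internal randomness. Its average return $a_j\in(0,M_j]$ in stage $j$ is a function of $d_1,\dots,d_{j-1}$. Let $b=f_0/e$. Call stage $j$ *useful* if $a_j>bM_{n+1}$, and *terminal* if $a_j>bM_{j+1}$. These events say that $D_j$ and $d_j$, respectively, exceed $\ln(bM_j/a_j)$.

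Let $\tau$ be the first terminal stage, with $\tau=\infty$ if there is none. The event $\{j\le\tau\}$ is determined by $d_1,\dots,d_{j-1}$. Applying (8) conditionally on these variables,
$$\sum_{j=1}^n\Pr(j\le\tau,\ j\text{ useful})\le4\sum_{j=1}^n\Pr(\tau=j)\le4.$$
For $j>\tau$, we have $a_j\le M_j\le e^{-(j-\tau-1)}a_\tau/b$, and these terms sum to at most $2a_\tau/b$. Therefore
$$X:=\frac{\sum_{j\text{ useful}}a_j}{\max_ja_j}\qquad\text{satisfies}\qquad\mathbb EX\le4+\frac2b.$$

*The Sharpe ratio.* We have
$$T\mu(y)=\ell\sum_ja_j-fTs\le\ell\sum_j(a_j-bM_{n+1})\le\ell X\max_ja_j,$$
while $T\|y\|^2\ge\ell\max_ja_j^2$. Thus $\rho(y)\le X/\sqrt n$, and (7) gives $S(y)\le X/\sqrt{nf_0}$. Since $X\ge0$,
$$\mathbb E[S(y)\mid D_1\le m]\le\frac{2(4+2/b)}{\sqrt{nf_0}}.$$
This bound survives averaging over the learner's randomness. Hence it also bounds the learner's expected Sharpe ratio on some fixed admissible market. ∎

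**Proof of Th. 6.** With $\lambda_t=0$, inequality (2) gives $\mu(y)\ge S_0\sigma_0-\varepsilon_T$. Since $\sigma(y)\le1$, this learner is $\sigma_0$-competitive.

Conversely, consider a $c$-competitive learner with $c>0$. Fix $\sigma_1\in(\sigma_0,1)$ and a small $\gamma>0$. Below, $O(\cdot)$ hides constants depending only on $\sigma_0$ and $\sigma_1$, and $o(1)$ refers to $T\to\infty$ with $\gamma$ fixed.

Let $n=\lfloor T/(1+\gamma+\gamma^2-\gamma^3)\rfloor$. For $t\le n$, draw independent uniform signs $\xi_t$ and set
$$r_{t1}=\gamma+\gamma^2+(1-2\gamma)\xi_t,\qquad r_{t2}=\gamma+\sigma_1\xi_t.$$
After round $n$, both experts return $-1$ in market $A$, and $0$ in market $B$.

Let $\mathcal E$ be the event $|\sum_t\xi_t|\le T^{2/3}$. On $\mathcal E$, for large $T$, expert 1 makes $A$ admissible with target $\gamma^3/2$. Likewise, expert 2 makes $B$ admissible with target $(1-O(\gamma))\gamma/\sigma_1$.

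Let $a_t$ be the learner's weight on expert 2 in round $t\le n$, which is the same in both markets. Put $\bar a=\frac1n\sum_{t\le n}a_t$. For $t\le n$,
$$y_t=\gamma+\gamma^2(1-a_t)+b_t\xi_t,\qquad \max\{\sigma_1,\,1-2\gamma-a_t\}\le b_t\le1,$$
where $b_t$ is determined before $\xi_t$ is revealed. By Chebyshev's inequality, the event $\mathcal E'=\mathcal E\cap\{|\sum_tb_t\xi_t|\le T^{2/3}\}$ has probability $1-o(1)$. By (7), $S(y)$ is bounded above uniformly in $T$. Outcomes outside $\mathcal E'$ therefore add at most $o(1)$ to its expectation.

On $\mathcal E'$, both markets have $|\mu(y)|=O(\gamma)$, and so
$$1\ge\sigma(y)\ge\frac1T\sum_t|y_t|-|\mu(y)|\ge\max\{\sigma_0,\,1-\bar a-O(\gamma)\}.\tag{9}$$

In $A$, on $\mathcal E'$ we have $\mu(y)=\frac nT(\gamma^3-\gamma^2\bar a)+o(1)$. By (9),
$$S(y)\le\frac nT\Big(\frac{\gamma^3}{\sigma_0}-\gamma^2\bar a\Big)+o(1).$$
Competitiveness requires $\mathbb E[S(y)\mid\mathcal E]\ge0$ for large $T$. Hence $\mathbb E\bar a\le\gamma/\sigma_0+o(1)$.

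In $B$, on $\mathcal E'$ we have $\mu(y)\le\gamma+\gamma^2+o(1)$. Combine (9) with the inequality $1/\max\{\sigma_0,1-x\}\le1+x/\sigma_0$ for $x\ge0$, and with the bound on $\mathbb E\bar a$. This gives
$$\mathbb E[S(y)\mid\mathcal E]\le\gamma(1+O(\gamma))+o(1).$$
Comparing with the target of $B$ yields $c\le\sigma_1(1+O(\gamma))$. Letting $\gamma\to0$ and then $\sigma_1\to\sigma_0$ proves $c\le\sigma_0$. ∎

## References

[1] E. Even-Dar, M. Kearns, and J. Wortman, "Risk-sensitive online learning," ALT, 2006.

[2] P. Raptis, F. Aslan, and G. Iosifidis, "Equitable multi-task learning for AI-RANs," arXiv:2603.08717, 2026.

[3] T. Si Salem, G. Iosifidis, and G. Neglia, "Enabling long-term fairness in dynamic resource allocation," Proc. ACM Meas. Anal. Comput. Syst., 2022.

[4] G. Uziel and R. El-Yaniv, "Online learning of commission avoidant portfolio ensembles," arXiv:1605.00788, 2016.

[5] N. Christianson, B. Sun, S. Low, and A. Wierman, "Risk-sensitive online algorithms," arXiv:2405.09859, 2024.

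[6] M. K. Warmuth and D. Kuzmin, "Online variance minimization," COLT, 2006.

[7] A. Sani, A. Lazaric, and R. Munos, "Risk-aversion in multi-armed bandits," NeurIPS, 2012.

[8] M. T. Shah, S. Khurshid, and G. Ghatak, "Order optimal regret bounds for Sharpe ratio optimization under Thompson sampling," arXiv:2508.13749, 2025.

[9] Y. Huang, Y. Jia, and X. Y. Zhou, "Mean–variance portfolio selection by continuous-time reinforcement learning: Algorithms, regret analysis, and empirical study," arXiv:2412.16175, 2024.

[10] S. Agrawal and N. R. Devanur, "Fast algorithms for online stochastic convex programming," SODA, 2015.

[11] E. Even-Dar, R. Kleinberg, S. Mannor, and Y. Mansour, "Online learning for global cost functions," COLT, 2009.

[12] A. Sinha, A. Joshi, R. Bhattacharjee, C. Musco, and M. Hajiesmaili, "No-regret algorithms for fair resource allocation," arXiv:2303.06396, 2023.

[13] M. Britten-Jones, "The sampling error in estimates of mean-variance efficient portfolio weights," J. Finance, 1999.

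[14] M. Herbster and M. K. Warmuth, "Tracking the best expert," Machine Learning, 1998.

[15] B. Awerbuch, Y. Azar, A. Fiat, and T. Leighton, "Making commitments in the face of uncertainty: How to pick a winner almost every time," STOC, 1996.

[16] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," J. Comput. Syst. Sci., 2005.
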